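# A Short Proof of the One-Climb Policy in Mobile-Edge Computing with Inter-user Task Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile-edge computing (MEC), the tasks of one wireless device (WD) may need results computed for another. Yan, Bi, Zhang and Tao studied such a system, in which each WD runs a chain of tasks and has its own channel and server core. They showed that if the server is faster than the WDs, every solution minimizing a weighted sum of energy and delay follows a one-climb policy: each WD moves its execution to the server at most once. Their proof relies on the Karush–Kuhn–Tucker (KKT) conditions and on closed forms for the optimal resource allocation. In this paper, we prove the theorem in a few lines, by a single term-by-term comparison that uses neither. We assume positive workloads and energy weights, as they do, and need the server only to be at least as fast as the WDs. The same proof covers their multiuser model.

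## I. Introduction

Mobile-edge computing lets a battery-powered device hand its computation to a server at a nearby access point (AP) [2]. Under binary offloading, each task runs entirely on the device or entirely on the server. When tasks depend on one another, these choices are coupled, and their number grows exponentially with the number of tasks. Structural results that exclude most of the choices are therefore valuable.

For one device with a chain of tasks, the basic result of this kind is the *one-climb policy* of Zhang, Wen and Wu [3], [4]: the offloaded tasks are consecutive. Related single-device results appear in [5], [6]. For a general task graph, [7] observed that removing a second climb from one path can raise the cost of overlapping paths, and used the policy as a heuristic whose optimality needs further conditions.

Yan, Bi, Zhang and Tao [1] established the policy under inter-user dependency, where a task of WD2 waits for the final output of WD1 and the CPU frequencies and transmit powers are optimized as well. Theirs is the only proof for this model that we know. It has three stages:

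1. The optimal frequencies and powers are derived from a Lagrangian, the powers through the Lambert function [1, Props. 3.1 and 3.2].
2. These formulas and the KKT conditions are used to argue that, at the optimum, WD1's output never arrives later than WD2's own input [1, Lemma 3.1].
3. A two-climb solution is compared with a one-climb solution by modifying WD1, then modifying WD2, and then re-optimizing.

The multiuser version rests on a further KKT lemma, whose proof is omitted there [1, Lemma 5.1].

In this paper, we show that the first two stages can be dropped and the third reduced to one step. The modification we use is not new: as in [1] and the single-device literature, we send to the server the local tasks lying between two climbs. Our observation is that this increases *no individual term* of any delay or energy, whatever the frequencies and powers are. It is then irrelevant which WD waits for which. Our contributions are the following.

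- We give a self-contained proof of [1, Theorem 1] that uses no convexity, duality or property of the optimal resource allocation. It treats both WDs and any number of climbs at once, and relaxes the hypothesis $f_c>f_{peak}$ on the server and device speeds to $f_c\ge f_{peak}$.
- The proof includes the case where the *first* task of WD2 is the dependent one. This case is allowed in [1], but Lemma 3.1 of that paper can fail in it.
- The multiuser result [1, Lemma 5.2] follows from the same argument.

Section II states the model, and Section III contains the proof. Section IV treats multiple users, and Section V concludes.

## II. System Model and Problem Formulation

We use the model of [1]. An AP serves two WDs, each with its own channel of bandwidth $W$ and its own server core. WD $j$ runs tasks $1,\dots,M_j$ in order. Task $i$ takes $L_{i,j}>0$ CPU cycles and outputs $O_{i,j}\ge0$ bits, and $O_{0,j}\ge 0$ is the size of the initial input.

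We set $a_{i,j}=1$ if the task runs at the edge and $a_{i,j}=0$ if it runs locally. Execution begins and ends on the device, so $a_{0,j}=a_{M_j+1,j}=0$. The indicators of an upload and of a download before task $i$ are

$$
u_{i,j}=a_{i,j}(1-a_{i-1,j}),\qquad d_{i,j}=a_{i-1,j}(1-a_{i,j}). \tag{1}
$$

WD $j$ *climbs* at task $i$ if $u_{i,j}=1$.

### A. Local Computing

At CPU frequency $f_{i,j}$, a local task takes time and energy

$$
\tau^l_{i,j}=L_{i,j}/f_{i,j},\qquad e^l_{i,j}=\kappa L_{i,j}f_{i,j}^2,
$$

where $\kappa>0$ is a hardware constant.

### B. Edge Computing

At the edge, the task takes time $\tau^c_{i,j}=L_{i,j}/f_c$, and computing it costs the WD no energy. Uploading $O_{i-1,j}$ bits at power $p_{i,j}$ takes time and energy

$$
\tau^u_{i,j}=\frac{O_{i-1,j}}{W\log_2(1+p_{i,j}h_{i,j}/\sigma^2)},\qquad e^u_{i,j}=p_{i,j}\tau^u_{i,j},
$$

where $h_{i,j}>0$ is the channel gain and $\sigma^2$ is the noise power. Downloading them takes time $\tau^d_{i,j}=O_{i-1,j}/R^d_{i,j}$, where $R^d_{i,j}>0$ is a given rate. None of these quantities depends on $\mathbf a=\{a_{i,j}\}$.

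The computation time and the migration time of task $i$ are thus

$$
C_{i,j}=(1-a_{i,j})\tau^l_{i,j}+a_{i,j}\tau^c_{i,j},\qquad
D_{i,j}=u_{i,j}\tau^u_{i,j}+d_{i,j}\tau^d_{i,j}. \tag{2}
$$

### C. Task Dependency Model

One task $k\in\{1,\dots,M_2\}$ of WD2 also needs the final output of WD1. This output always passes through the AP. It is uploaded if it was produced locally, and downloaded if task $k$ is local. The relay time is therefore

$$
X_1=(1-a_{M_1,1})\,\tau^u_{M_1+1,1}+(1-a_{k,2})\,O_{M_1,1}/R^d_{k,2}. \tag{3}
$$

### D. Problem Formulation

The two inputs of task $k$ are ready at times

$$
T_1^{wait}=\sum_{i=1}^{M_1}(C_{i,1}+D_{i,1})+X_1,\qquad
T_2^{wait}=\sum_{i=1}^{k-1}C_{i,2}+\sum_{i=1}^{k}D_{i,2}. \tag{4}
$$

The completion times are

$$
\begin{aligned}
T_1&=\sum_{i=1}^{M_1}C_{i,1}+\sum_{i=1}^{M_1+1}D_{i,1},\\
T_2&=\max\{T_1^{wait},T_2^{wait}\}+\sum_{i=k}^{M_2}C_{i,2}+\sum_{i=k+1}^{M_2+1}D_{i,2}.
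\end{aligned} \tag{5}
$$

The energy consumptions are

$$
\begin{aligned}
E_1&=\sum_{i=1}^{M_1}\big[(1-a_{i,1})e^l_{i,1}+u_{i,1}e^u_{i,1}\big]+(1-a_{M_1,1})e^u_{M_1+1,1},\\
E_2&=\sum_{i=1}^{M_2}\big[(1-a_{i,2})e^l_{i,2}+u_{i,2}e^u_{i,2}\big].
\end{aligned} \tag{6}
$$

These are equations (12)–(20) of [1], with $M_1=M$ and $M_2=N$. Given weights $\beta_1^E,\beta_2^E,\beta_2^T>0$ and $\beta_1^T\ge0$, the problem is

$$
\begin{aligned}
\text{(P1)}\quad\min_{\mathbf a,\mathbf p,\mathbf f}\quad&\sum_{j=1}^2\big(\beta_j^EE_j+\beta_j^TT_j\big)\\
\text{s.t.}\quad&0<p_{i,j}\le P_{peak},\quad 0<f_{i,j}\le f_{peak},\quad a_{i,j}\in\{0,1\}.
\end{aligned}
$$

***Remark 1:*** Positive workloads are implicit in [1], whose proof uses $\tau^c_{i,j}<\tau^l_{i,j}$. Zero frequencies and powers are formally allowed there, but excluding them loses nothing. As the frequency of a local task, or the power of a nonempty upload that takes place, tends to zero, $T_2$ tends to infinity. The other frequencies and powers do not affect the cost. By continuity and compactness, this also shows that (P1) attains its minimum.

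## III. Optimization of Offloading Decision

### A. One-climb Policy

***Theorem 1 (one-climb policy):*** Let $f_c\ge f_{peak}$. In every optimal solution of (P1), each WD climbs at most once.

*Proof.* Take a feasible solution in which some WD $j$ climbs more than once. Its decisions then contain a block

$$
(a_{m,j},a_{m+1,j},\dots,a_{n-1,j},a_{n,j})=(1,0,\dots,0,1)
$$

with at least one zero. Change these zeros to ones, and keep all other decisions, all frequencies and all powers. The solution stays feasible, and the terms of (4)–(6) change as follows.

- *Computation.* For $m<i<n$, the time $C_{i,j}$ goes from $L_{i,j}/f_{i,j}$ to $L_{i,j}/f_c$, which is no larger, and the energy $e^l_{i,j}>0$ is no longer spent. The other tasks are unaffected.
- *Migration.* For $m<i\le n$, we now have $u_{i,j}=d_{i,j}=0$. All other indicators in (1) involve only unchanged decisions.
- *Relay.* The factors $1-a_{M_1,1}$ and $1-a_{k,2}$ cannot increase, since no decision has decreased.

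Hence no term increases, and a term of $E_j$ strictly decreases. Since (4)–(6) combine these terms only by sums and a maximum, none of $T_1,T_2,E_1,E_2$ increases, and $E_j$ strictly decreases. As $\beta_j^E>0$, the original solution was not optimal. ∎

### B. Discussion

We note two features of the proof.

- It leaves $(\mathbf p,\mathbf f)$ untouched and increases no $T_j$ or $E_j$. Theorem 1 therefore remains true if the frequencies and powers are fixed or restricted to discrete levels, or if deadlines and energy budgets are added to (P1).
- The link between the WDs causes no difficulty because it always passes through the AP. Moving an endpoint to the edge can only remove one leg of (3). In a general task graph on one device, by contrast, offloading a task can create a new transmission to a local neighbor, as in the situation considered in [7].

***Remark 2:*** The proof in [1] uses its Lemma 3.1, which asserts $T_1^{wait}\le T_2^{wait}$ at the optimum. This can fail for $k=1$, where $T_2^{wait}=a_{1,2}\tau^u_{1,2}$. Indeed, any solution with $a_{1,2}=1$ costs at least

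$$
\frac{\beta_2^T\,O_{0,2}}{W\log_2(1+P_{peak}h_{1,2}/\sigma^2)},
$$

whereas the cost of a solution with $a_{1,2}=0$ does not depend on $O_{0,2}$. For large $O_{0,2}$, every optimum thus has $a_{1,2}=0$, so that $T_2^{wait}=0<T_1^{wait}$. The proof above never compares the two waiting times and is valid for every $k$.

## IV. The Multiuser Scenario

In the multiuser model of [1, Sec. V], there are $J\ge2$ WDs, each again with its own channel and server core. Task $k$ of WD2 needs the final outputs of all the other WDs. For each $j\ne2$, the quantities $X_j$, $T_j^{wait}$, $T_j$ and $E_j$ are given by the formulas for WD1 in (3)–(6), with the user index $1$ replaced by $j$. The weights satisfy $\beta_j^E>0$ and $\beta_j^T\ge0$.

The maximum in (5) becomes $\max_{1\le j\le J}T_j^{wait}$. We minimize $\sum_{j=1}^J(\beta_j^EE_j+\beta_j^TT_j)$ under the constraints of (P1). This is Problem (P4) of [1], written in terms of powers and frequencies.

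***Theorem 2:*** Let $f_c\ge f_{peak}$. In every optimal solution of the $J$-user problem, each WD climbs at most once.

*Proof.* If some WD $j$ climbs more than once, fill a block $(1,0,\dots,0,1)$ of its decisions with ones. The computation and migration terms change exactly as in the proof of Theorem 1. The relay factors are now $1-a_{k,2}$ and $1-a_{M_r,r}$ for $r\ne2$, and none of them increases. All delays and energies are again formed from these terms by sums and a maximum, so none increases, while $E_j$ strictly decreases. The solution was therefore not optimal. ∎

## V. Conclusions and Future Works

We have proved the two-user and multiuser one-climb theorems of [1] by one term-by-term comparison. With positive workloads and a server at least as fast as the WDs, offloading the tasks between two climbs saves energy and delays no one, under any resource allocation. The argument uses the dedicated channels and server cores of the model. It does not cover shared cores, where extra work at the edge can delay other users, or decisions made online as the channels are revealed. Determining when the policy survives in those settings is a natural next step.
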